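# Sharp Inertial Thresholds for Avoiding Spurious Zeros in Unconstrained Quasimonotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero of a quasimonotone operator need not be a Minty solution, and the relaxed inertial subgradient extragradient method of Ogwo, Izuchukwu, Shehu and Mewomo can converge to such a spurious zero. We determine how much inertia prevents this for almost every pair of starting points. We treat unconstrained problems in $\mathbb R^d$ with an $L$-Lipschitz operator, inertial factors $\theta_n\in(0,1]$, prescribed stepsizes at most $1/(2L)$ and no stopping test. We assume that the operator has a locally Lipschitz derivative or that the relaxed stepsizes are summable. If $\sum\theta_1\cdots\theta_n=\infty$, almost no run converges to a spurious zero. For $\theta_n=1-\alpha/n+O(n^{-2})$ and relaxed stepsizes proportional to $n^{-\gamma}$, $0\le\gamma<2$, almost no run converges to an isolated spurious zero of order at most $p$, where $p\ge2$, provided that
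$$\alpha<1+\frac{4-2\gamma}{p-1}.$$
Examples in every dimension show that this fails at and above the threshold. For $1<\gamma<2$ and $\gamma/2<\alpha\le1$, the unrelaxed method minimizes every coercive analytic quasiconvex function with $L$-Lipschitz gradient from almost every start. This is false for every $\alpha>1$.

## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $A:\mathbb R^d\to\mathbb R^d$ be continuous. The variational inequality problem and its Minty counterpart ask for $x\in\mathcal C$ such that, respectively,
$$\langle Ax,y-x\rangle\ge0\quad\forall y\in\mathcal C,\tag{1.1}$$
$$\langle Ay,y-x\rangle\ge0\quad\forall y\in\mathcal C.\tag{1.2}$$
Write $\Gamma$ for the solution set of (1.2). Every zero of $A$ in $\mathcal C$ solves (1.1). When $A$ is only quasimonotone, a zero may lie outside $\Gamma$, and we then call it *spurious*. The simplest example is the origin for $Ax=x^2$. If $\mathcal C=\mathbb R^d$ and $A$ is the gradient of a quasiconvex function, then $\Gamma$ is the set of minimizers and the spurious zeros are all the other critical points.

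The extragradient method of Korpelevich [10] and the subgradient extragradient method of Censor, Gibali and Reich [4] were designed for monotone operators. Liu and Yang [12] proved convergence of such methods for quasimonotone operators with $\Gamma\neq\emptyset$ and finitely many spurious zeros. Ogwo, Izuchukwu, Shehu and Mewomo [16] added relaxation and inertia [15, 18], using the framework of Attouch and Cabot [1]. For $\mathcal C=\mathbb R^d$ their method is
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=w_n-\lambda_nAw_n,\qquad x_{n+1}=w_n-\rho_n\lambda_nAy_n.\tag{1.3}$$
For positive inertial factors, their standing assumption is
$$\sum_{n\ge1}\theta_1\theta_2\cdots\theta_n<\infty.\tag{1.4}$$
They present $\theta_n=1-\alpha/n$, $\alpha>1$, as a model for (1.4), and they ask about inertial factors tending to one, which their other hypotheses exclude [16, Remarks 2.4 and 4.17]. Their convergence theorems allow the limit to be a spurious zero. We ask how far the inertia must be increased to rule this out for almost every start.

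The theory of avoidance of strict saddle points [11, 17] does not answer this question, because the derivative of $A$ vanishes at a spurious zero whenever it exists (Lemma 4.2). Convergence results for the heavy ball system with a quasiconvex potential [8] allow the limit to be any critical point. Normalized gradient methods [9] cross flat regions by a different mechanism, which (1.3) does not have.

The closest earlier work concerns gradient systems with vanishing damping. Cabot, Engler and Gadat [3] identified the role of the continuous analogue of (1.4) for convex potentials with a flat bottom. They also studied the avoidance of nondegenerate maxima in one dimension. The exponent $(p+3)/(p-1)$ separates two regimes in the convergence rates of Aujol, Dossal and Rondepierre [2] for convex functions such as $\|x\|^{p+1}$. It corresponds to the Sobolev exponent of the Lane–Emden equation, whose connection with Nesterov's dynamics is used by Morteza and Wright [14]. We show that the same exponent decides whether a degenerate spurious zero can attract a set of positive measure, for a discrete method and for operators that need not be gradients.

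We take $\mathcal C=\mathbb R^d$, and $A$ is quasimonotone and $L$-Lipschitz. The parameters satisfy $\theta_n,\rho_n\in(0,1]$ and $\lambda_n\le1/(2L)$. Either $A$ has a locally Lipschitz derivative, or $\sum\rho_n\lambda_n<\infty$. Our results are the following.

1. If (1.4) fails, almost no run converges to a spurious zero, whatever the zero set of $A$ may be (Theorem 4.4).
2. If (1.4) holds and $\tau_n$ is the tail of that series, almost every run that converges to a given spurious zero $x^*$ eventually satisfies $\|x_n-x^*\|\ge\tau_n^{1/2+\varepsilon}$ (Theorem 4.6). The exponent $1/2$ is optimal.
3. Let $\theta_n=1-\alpha/n+O(n^{-2})$ and $\rho_n\lambda_n=bn^{-\gamma}$ with $0\le\gamma<2$. A spurious zero near which $\|Ax\|\ge c\|x-x^*\|^p$ attracts a null set if $\alpha<1+(4-2\gamma)/(p-1)$ (Theorem 4.7). For each $p\ge2$ and each dimension, this fails for all other $\alpha$ (Example 5.4).
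4. For such parameters with $\rho_n=1$, $1<\gamma<2$ and $\gamma/2<\alpha\le1$, almost every run minimizes $f$ when $A=\nabla f$ and $f$ is coercive, analytic and quasiconvex (Theorem 4.9). This fails for every $\alpha>1$ (Example 5.3).

Section 2 collects definitions and two classical tools. Section 3 states the method and the assumptions. The avoidance and convergence theorems are proved in Sect. 4, and Sect. 5 gives the examples showing that they are sharp. Section 6 concludes.

## 2 Preliminaries

We write $\operatorname{vol}$ for Lebesgue measure, and $a_n\asymp b_n$ if $a_n/b_n$ eventually stays between two positive constants. From now on $\mathcal C=\mathbb R^d$. We use the following terms.

(i) $A$ is *quasimonotone* if $\langle Ay,x-y\rangle>0$ implies $\langle Ax,x-y\rangle\ge0$.

(ii) A zero $x^*$ of $A$ has *order at most* $p$, where $p>1$, if $\|Ax\|\ge c\|x-x^*\|^p$ near $x^*$ for some $c>0$. Such a zero is isolated.

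(iii) A function $f$ is *quasiconvex* if its sublevel sets are convex, and *coercive* if they are bounded.

If $f$ is differentiable and quasiconvex, then $\nabla f$ is quasimonotone and
$$f(z)\le f(x)\implies\langle\nabla f(x),x-z\rangle\ge0.\tag{2.1}$$

Given positive numbers $\theta_n$, put $\pi_0=1$ and $\pi_n=\theta_1\cdots\theta_n$. When (1.4) holds, put
$$\tau_n=\sum_{l\ge n}\pi_l,\qquad t_{n+1}=\frac{\tau_n}{\pi_n}.$$
Then $t_n=1+\theta_nt_{n+1}$, and $\{t_n\}$ is the sequence used in [1, 16].

The first lemma is an immediate consequence of the area formula [5].

**Lemma 2.1** *Let $\Phi:\mathbb R^k\to\mathbb R^k$ be bi-Lipschitz, let $\Omega$ be a Borel set and let $c>0$. Then*
$$\operatorname{vol}\{z:\Phi(z)\in\Omega,\ |\det D\Phi(z)|\ge c\}\le\operatorname{vol}(\Omega)/c.$$

The second combines the gradient inequality of Łojasiewicz [13] with compactness and standard facts on analytic functions.

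**Lemma 2.2** *Let $f:\mathbb R^d\to\mathbb R$ be real analytic and coercive. Then its level sets are null, and it has at most countably many critical values. For each $c\in\mathbb R$ there are $\vartheta\in(0,1)$ and $C,\varepsilon>0$ such that*
$$|f(x)-c|^\vartheta\le C\|\nabla f(x)\|\quad\text{whenever }|f(x)-c|<\varepsilon.$$

## 3 The Method

**Assumption 3.1** The sequences $\theta_n\in(0,1]$, $\rho_n\in(0,1]$ and $\lambda_n\in(0,\frac1{2L}]$ are fixed in advance. We call $\eta_n:=\rho_n\lambda_n$ the relaxed stepsize.

**Assumption 3.2**

(a) $A:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz.

(b) $A$ is quasimonotone.

(c) Either $A$ has a locally Lipschitz derivative, or $\sum\eta_n<\infty$.

**Algorithm 3.3** *Relaxed inertial subgradient extragradient method on $\mathbb R^d$.*

**Step 0:** Choose $x_0,x_1\in\mathbb R^d$ and set $n=1$.

**Step 1:** Compute $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=w_n-\lambda_nAw_n$.

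**Step 2:** Compute $x_{n+1}=w_n-\eta_nAy_n$. Increase $n$ by one and return to Step 1.

We call $(x_0,x_1)$ the *start* and $\{x_n\}$ the *run*. "Almost every run" refers to Lebesgue measure on the starts in $\mathbb R^{2d}$. The *basin* of a point is the set of starts whose run converges to it.

**Remark 3.4** This is [16, Algorithm 3.3] with $\mathcal C=\mathbb R^d$, with variable stepsizes, and without the test that stops at $w_n=y_n$. That test would halt a run which lands on a spurious zero. If the spurious zeros form a null set, almost no run does so, because $(x_0,x_1)\mapsto(x_n,w_n)$ is bi-Lipschitz (Lemma 4.1).

We say that the parameters are *of type $(\alpha,\gamma)$*, where $\alpha>0$ and $0\le\gamma<2$, if for some $b>0$,
$$\theta_n=1-\frac\alpha n+O(n^{-2}),\qquad\eta_n=bn^{-\gamma}.\tag{3.1}$$
An example is $\theta_n=n/(n+\alpha)$. For $p>1$ we put
$$\alpha_p:=1+\frac{4-2\gamma}{p-1}.$$

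**Proposition 3.5** *Let the parameters be of type $(\alpha,\gamma)$. Then (1.4) holds if and only if $\alpha>1$. If $1<\alpha<\alpha_p$, then*
$$\sum_n\eta_nt_{n+1}\tau_{n+1}^{\,s}=\infty\quad\text{for some }s>\frac{p-1}2.\tag{3.2}$$

**Proof** Taking logarithms gives $\pi_n\asymp n^{-\alpha}$, which proves the first claim. For $\alpha>1$ we get $\tau_n\asymp n^{1-\alpha}$ and $t_{n+1}\asymp n$. The series in (3.2) therefore diverges for $s=(2-\gamma)/(\alpha-1)$. This number exceeds $(p-1)/2$ when $\alpha<\alpha_p$. □

## 4 Convergence Analysis

Assumptions 3.1 and 3.2 hold throughout this section. The letter $C$ denotes positive constants that may depend on the run but not on the iteration index.

We use the normalized velocity $V_n:=(x_{n-1}-x_n)/\pi_{n-1}$. The algorithm becomes
$$w_n=x_n-\pi_nV_n,\qquad V_{n+1}=V_n+\frac{\eta_n}{\pi_n}Ay_n,\qquad x_{n+1}=x_n-\pi_nV_{n+1}.\tag{4.1}$$
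Put
$$a_n:=\|V_{n+1}-V_n\|=\frac{\eta_n\|Ay_n\|}{\pi_n},\qquad\Phi_n(x_0,x_1):=(x_n,V_n),\qquad J_n:=|\det D\Phi_n|.$$

The proofs compare two volumes. Near a spurious zero, the maps $\Phi_n$ contract volume very slowly. On the other hand, runs that converge to the zero are confined to small regions of the $(x,V)$-space.

**Lemma 4.1** *Each $\Phi_n$ is a bi-Lipschitz homeomorphism of $\mathbb R^{2d}$; this uses only Assumptions 3.1 and 3.2(a). For almost every start and all $n$,*
$$J_n\ge\exp\Big(-3dL\sum_{l<n}\eta_l\Big).\tag{4.2}$$
*If $A$ is continuously differentiable, then*
$$J_n\ge\exp\Big(-3d\sum_{l<n}\eta_l\|DA(y_l)\|\Big).\tag{4.3}$$

**Proof** Let $F_n(w)=w-\eta_nA(w-\lambda_nAw)$. The map $I-F_n$ has Lipschitz constant at most $\frac32L\eta_n\le\frac34$. Hence $F_n$ is a bi-Lipschitz homeomorphism. One iteration factors as
$$(x_n,V_n)\mapsto(x_n,w_n)\mapsto(x_n,F_n(w_n))\mapsto(x_{n+1},V_{n+1}).$$
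The outer maps are linear, with determinants of modulus $\pi_n^d$ and $\pi_n^{-d}$. Also $\Phi_1$ is linear and $J_1=1$. This proves the first claim.

Bi-Lipschitz maps preserve null sets, so the chain rule gives $J_n=\prod_{l<n}|\det DF_l(w_l)|$ almost everywhere. If $\|I-DF_l(w_l)\|=\ell\le\frac34$, then $|\det DF_l(w_l)|\ge(1-\ell)^d\ge e^{-2d\ell}$. Finally, $\ell\le\frac32L\eta_l$ in general, and $\ell\le\frac32\eta_l\|DA(y_l)\|$ in the differentiable case. □

We discard the null set of starts excluded in Lemma 4.1.

The next lemma shows that, near a spurious zero, $A$ takes its values in a pointed cone. For gradients this is a familiar property of the normals to a convex sublevel set with interior. Part (b) uses the classical inequality of Glaeser [7] for nonnegative functions.

**Lemma 4.2** *Let $x^*$ be a spurious zero.*

(a) *There are a unit vector $e$ and $\delta\in(0,1]$ such that $\langle Ax,e\rangle\ge\delta\|Ax\|$ near $x^*$. In particular, $DA(x^*)=0$ if this derivative exists.*

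(b) *If $A$ has a locally Lipschitz derivative, then $\|DA(x)\|^2\le C\|Ax\|$ near $x^*$.*

**Proof** (a) Since $x^*\notin\Gamma$, there is $q$ with $\langle Aq,x^*-q\rangle>0$. By continuity there is $r>0$ such that $\langle Aq',x-q'\rangle>0$ whenever $\|q'-q\|\le2r$ and $\|x-x^*\|\le r$. Quasimonotonicity gives $\langle Ax,x-q'\rangle\ge0$. Minimizing over $q'$, we get $\langle Ax,x-q\rangle\ge2r\|Ax\|$. Hence $\langle Ax,x^*-q\rangle\ge r\|Ax\|$, and we normalize $x^*-q$ to obtain $e$.

For a unit vector $h$, the functions $g_\pm(x)=\langle Ax,e\pm\delta h\rangle$ satisfy $0\le g_\pm(x)\le2\|Ax\|$ when $\|x-x^*\|\le r$. Both have a local minimum at $x^*$, and $g_+-g_-=2\delta\langle A\,\cdot\,,h\rangle$. This gives the claim about $DA(x^*)$.

(b) We have $\|\nabla g_\pm\|\le2L$. Let $M\ge4L/r$ be a Lipschitz constant of $\nabla g_\pm$ on the same ball, independent of $h$. For $\|x-x^*\|\le r/2$,
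$$0\le g_\pm\big(x-\nabla g_\pm(x)/M\big)\le g_\pm(x)-\frac{\|\nabla g_\pm(x)\|^2}{2M}.$$
Thus $\|\nabla g_\pm(x)\|^2\le4M\|Ax\|$. Since $\nabla g_+-\nabla g_-=2\delta\,DA^{\mathsf T}h$, the result follows. □

For a vector $z$ we write $\hat z=\langle z,e\rangle$.

**Lemma 4.3** *Suppose that a run converges to a spurious zero, and let $e,\delta$ be as in Lemma 4.2. Then, for all large $n$,*
$$\hat V_{n+1}-\hat V_n\ge\delta a_n,\tag{4.4}$$
$$\log(1/J_n)\le C+C\sum_{l<n}\sqrt{\pi_la_l}.\tag{4.5}$$

**Proof** The sequences $w_n$ and $y_n$ converge to the same zero. So (4.4) follows from (4.1) and Lemma 4.2(a). If $\sum\eta_n<\infty$, then (4.5) follows from (4.2). Otherwise Lemma 4.2(b) gives, for large $l$,
$$\eta_l\|DA(y_l)\|\le C\eta_l\|Ay_l\|^{1/2}=C\sqrt{\eta_l\pi_la_l}.$$
Since $\eta_l$ is bounded, (4.3) yields (4.5). □

**Theorem 4.4** *Let Assumptions 3.1 and 3.2 hold, and suppose that (1.4) fails. Then the set of starts whose run converges to some spurious zero is null.*

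**Proof** Put $\Pi_n=\sum_{l=0}^{n-1}\pi_l$, so that $\Pi_n\to\infty$. Consider a run that converges to a spurious zero. By (4.1),
$$\frac1{\Pi_n}\sum_{l=0}^{n-1}\pi_lV_{l+1}=\frac{x_0-x_n}{\Pi_n}\to0.\tag{4.6}$$
By (4.4), $\hat V_n$ is eventually nondecreasing, and by (4.6) its limit is $0$. Hence $\delta\sum_{l\ge n}a_l\le-\hat V_n$ for large $n$. In particular $V_n$ converges, and its limit is $0$, again by (4.6).

The series $\sum\pi_{n-1}\hat V_n=\sum(\hat x_{n-1}-\hat x_n)$ converges. Therefore
$$\sum_{l\ge1}\Pi_la_l=\sum_{n\ge1}\pi_{n-1}\sum_{l\ge n}a_l<\infty,\qquad\|V_n\|\le\sum_{l\ge n}a_l=o(1/\Pi_n).$$
Since $\pi_l\le\Pi_l$ for $l\ge1$, we have $\pi_l/\Pi_l\le2\log(\Pi_{l+1}/\Pi_l)$. By (4.5) and the Cauchy–Schwarz inequality,
$$\log(1/J_n)\le C+C\Big(\sum_l\Pi_la_l\Big)^{1/2}\Big(\sum_{1\le l<n}\frac{\pi_l}{\Pi_l}\Big)^{1/2}\le C+C\sqrt{\log\Pi_n}.$$

Consequently there is an integer $M$ such that, for all $n\ge M$,
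$$\|x_n\|\le M,\qquad\|V_n\|\le\Pi_n^{-1},\qquad J_n\ge\Pi_n^{-1/2}.$$
For fixed $M$ and $n$, Lemma 2.1 shows that the starts with these three properties have measure $O(M^d\Pi_n^{1/2-d})$. This tends to zero as $n\to\infty$. Taking the union over $M$ completes the proof. □

We now turn to parameters that satisfy (1.4). We translate the spurious zero under consideration to the origin and put $u_n:=x_n-\tau_nV_n$. This is the point at which the run would come to rest if $A$ were replaced by zero from step $n$ on. By (4.1),
$$u_{n+1}=u_n-\tau_n(V_{n+1}-V_n)=u_n-\eta_nt_{n+1}Ay_n,\qquad w_n=u_n+\tau_{n+1}V_n.\tag{4.7}$$

**Lemma 4.5** *Suppose that (1.4) holds and that a run converges to the spurious zero $0$. Put*
$$B_n=\sum_{l\ge n}\tau_la_l,\qquad Z_n=B_n+\tau_n\|V_n\|.$$
*Then $B_n<\infty$, the sequence $Z_n$ is nonincreasing, and for all large $n$,*
$$\|x_n\|\le Z_n\le C(\|x_n\|+\tau_n),\qquad B_n\le C(\|w_n\|+\tau_{n+1}).\tag{4.8}$$
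*Moreover, for each $\varepsilon>0$ we have $J_n\ge\tau_n^\varepsilon$ for all large $n$.*

**Proof** For large $n$, the monotonicity of $\hat V_n$ gives
$$\hat x_n=\sum_{l\ge n}\pi_l\hat V_{l+1}\ge\tau_n\hat V_n,$$
so $\hat u_n\ge0$. By (4.4) and (4.7), $\hat u_n-\hat u_{n+1}\ge\delta\tau_na_n$. Hence $\delta B_n\le\hat u_n$, and $B_n$ is finite.

By dominated convergence, $\tau_n\|V_n\|\le\tau_n\|V_1\|+\sum_{l<n}\tau_na_l\to0$. Thus $u_n\to0$. It follows from (4.7) that $\|u_n\|\le B_n$, and so $\|x_n\|\le Z_n$. The inequality $\tau_{n+1}\|V_{n+1}\|\le\tau_n\|V_n\|+\tau_na_n$ shows that $Z_n$ is nonincreasing.

Summing (4.4) gives $\hat V_n\ge\delta\|V_n\|-C$. Therefore
$$\hat x_n=\hat u_n+\tau_n\hat V_n\ge\delta Z_n-C\tau_n,\qquad\hat w_n=\hat u_n+\tau_{n+1}\hat V_n\ge\delta B_n-C\tau_{n+1},$$
which proves (4.8).

Finally, $\pi_l/\tau_l\le\log(\tau_l/\tau_{l+1})$. By (4.5) and the Cauchy–Schwarz inequality,
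$$\log(1/J_n)\le C+C\sqrt{B_1\log(\tau_1/\tau_n)}.$$
This implies the last claim. □

The next theorem is a lower bound on the distance to a spurious zero. It does not involve the order of the zero.

**Theorem 4.6** *Let Assumptions 3.1 and 3.2 and condition (1.4) hold, and let $x^*$ be a spurious zero. For almost every start in the basin of $x^*$ and every $\varepsilon>0$,*
$$\|x_n-x^*\|\ge\tau_n^{1/2+\varepsilon}\quad\text{for all large }n.$$

**Proof** Take $x^*=0$. It suffices to treat a fixed rational $\varepsilon\in(0,\frac12)$. For each $j\ge1$ such that some $\tau_n$ lies in $[2^{-j},2^{1-j})$, let $n_j$ be the largest such index. Let $S_j$ be the set of starts for which, at $m=n_j$,
$$\|x_m\|\le\tau_m^{(1+\varepsilon)/2},\qquad\|V_m\|\le\tau_m^{(-1+\varepsilon)/2},\qquad J_m\ge\tau_m^{\varepsilon/2}.$$
By Lemma 2.1, $\operatorname{vol}(S_j)=O(\tau_m^{\varepsilon d-\varepsilon/2})=O(2^{-j\varepsilon/2})$. By the Borel–Cantelli lemma, the starts that lie in infinitely many $S_j$ form a null set.

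Suppose that a run converges to $0$ and that $\|x_n\|<\tau_n^{1/2+\varepsilon}$ for infinitely many $n$. For a large such $n$, choose $j$ with $\tau_n\in[2^{-j},2^{1-j})$ and put $m=n_j$. Then $m\ge n$ and $\tau_m\ge\tau_n/2$. By Lemma 4.5,
$$Z_m\le Z_n\le C\tau_m^{1/2+\varepsilon}\le\tau_m^{(1+\varepsilon)/2},\qquad J_m\ge\tau_m^{\varepsilon/2}.$$
Since $\|x_m\|\le Z_m$ and $\|V_m\|\le Z_m/\tau_m$, the start belongs to $S_j$. It therefore belongs to infinitely many of these sets. □

A zero of low order forces a faster approach than Theorem 4.6 permits.

**Theorem 4.7** *Let Assumptions 3.1 and 3.2 hold, and let $x^*$ be a spurious zero of order at most $p$. If (1.4) and (3.2) hold, then the basin of $x^*$ is null. The basin is also null for all parameters of type $(\alpha,\gamma)$ with $\alpha<\alpha_p$.*

**Proof** Take $x^*=0$ and let $s$ be as in (3.2). Choose $\varepsilon\in(0,\frac12)$ with $(\frac12+\varepsilon)(p-1+\varepsilon)\le s$. If the basin is not null, some run converges to $0$ and satisfies the conclusion of Theorem 4.6.

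Since $A0=0$, we have $\|x_{n+1}\|\le2\|w_n\|$ and $\|y_n\|\ge\frac12\|w_n\|$. Hence $\|w_n\|\ge\frac12\tau_{n+1}^{1/2+\varepsilon}$ for large $n$, and (4.8) gives $B_n\le C\|w_n\|$. For large $n$ and some $c,c'>0$,
$$B_n-B_{n+1}=\eta_nt_{n+1}\|Ay_n\|\ge c\,\eta_nt_{n+1}\|w_n\|^p\ge c'\eta_nt_{n+1}\tau_{n+1}^{\,s}B_n^{1-\varepsilon}.$$
The first inequality also shows that $B_n>0$. By concavity,
$$\frac{B_n-B_{n+1}}{B_n^{1-\varepsilon}}\le\frac{B_n^\varepsilon-B_{n+1}^\varepsilon}{\varepsilon}.$$
Summation contradicts (3.2).

The last assertion follows from Proposition 3.5 when $\alpha>1$, and from Theorem 4.4 when $\alpha\le1$. □

Theorems 4.4 and 4.7 exclude certain limits, but they do not assert convergence. For gradient operators we can prove more. In the next two results we assume:

**(G)** $A=\nabla f$, where $f$ is real analytic, coercive and quasiconvex. Moreover $\rho_n=1$, and the parameters are of type $(\alpha,\gamma)$ with $1<\gamma<2$ and $\beta:=2\alpha-\gamma>0$.

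For $n\ge2$ put
$$v_n=x_n-x_{n-1},\qquad K_n=\frac{\|v_n\|^2}{2\eta_{n-1}},\qquad E_n=f(x_n)+K_n.$$

**Lemma 4.8** *Under (G), every run is bounded, $v_n\to0$, and $E_n$ eventually decreases to a limit $c\ge\min f$. With $D_n=E_n-c$, we have, for large $N$,*
$$\sum_{n\ge N}\frac{K_n}n\le CD_N.\tag{4.9}$$
*If $c>\min f$, then $c$ is a critical value of $f$ and $D_n=O(n^{-\sigma})$, where $\sigma=\min\{\beta,2-\gamma\}$.*

**Proof** *Step 1: energy decrease.* Squaring $\theta_nv_n=v_{n+1}+\eta_nAy_n$ gives
$$\frac{\theta_n^2\eta_{n-1}}{\eta_n}K_n=K_{n+1}+\langle Ay_n,v_{n+1}\rangle+\frac{\eta_n}2\|Ay_n\|^2.$$
Since $\|Aw_n-Ay_n\|\le\frac12\|Aw_n\|\le\|Ay_n\|$ and $\lambda_n=\eta_n$, we have $\|x_{n+1}-y_n\|\le\eta_n\|Ay_n\|$ and
$$\|x_n-y_n\|\le\|v_n\|+2\eta_n\|Ay_n\|\le3(\|v_n\|+\|v_{n+1}\|).\tag{4.10}$$
Expanding $f(x_{n+1})$ and $f(x_n)$ at $y_n$, we obtain
$$f(x_{n+1})-f(x_n)\le\langle Ay_n,v_{n+1}\rangle+L\|v_n\|^2+5L\eta_n^2\|Ay_n\|^2.$$
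Thus, as soon as $10L\eta_n\le1$,
$$E_{n+1}\le E_n-\beta_nK_n,\qquad\beta_n:=1-\frac{\theta_n^2\eta_{n-1}}{\eta_n}-2L\eta_{n-1}=\frac\beta n+O(n^{-\gamma}).\tag{4.11}$$
So $E_n$ eventually decreases, $x_n$ and $K_n$ are bounded, $v_n\to0$, and (4.9) holds.

*Step 2: an averaged bound on the gradient.* Suppose that $c>\min f$. Choose a minimizer $q$, a number $c'\in(\min f,c)$, and $r>0$ such that $f<c'$ on the closed ball of radius $r$ about $q$. By (2.1),
$$\langle Ax,x-q\rangle\ge0\ \text{ for all }x,\qquad\langle Ax,x-q\rangle\ge r\|Ax\|\ \text{ if }f(x)\ge c'.\tag{4.12}$$

Let $N$ be a large power of $2$. Choose $\varphi_n\in[0,1]$ equal to $1$ on $[N,2N]$ and to $0$ outside $(N/2,3N)$, with $|\varphi_n-\varphi_{n-1}|\le2/N$. By (4.1) and summation by parts,
$$\begin{aligned}\sum_n\varphi_n\frac{\eta_n}{\pi_n}\langle Ay_n,y_n-q\rangle&=\sum_n\big\langle V_n,\varphi_{n-1}(y_{n-1}-q)-\varphi_n(y_n-q)\big\rangle\\&\le C\sum_{n=N/2}^{3N}\|V_n\|\Big(\|y_n-y_{n-1}\|+\frac1N\Big).\end{aligned}$$
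All terms on the left are nonnegative. On this range $\pi_n\asymp\pi_N$ and $\eta_n\asymp\eta_N$. Using (4.10) and then (4.9), we get
$$\frac1N\sum_{n=N}^{2N}\langle Ay_n,y_n-q\rangle\le\frac C{N\eta_N}\Big(\sum_{n=N/4}^{4N}\|v_n\|^2+\frac1N\Big)\le C\omega_N,$$
where $\omega_N:=D_{N/4}+N^{\gamma-2}\to0$.

Since $\|v_n\|\le K_n+\eta_{n-1}$ and $\gamma>1$, the average of $\|x_n-y_n\|$ over $[N,2N)$ is also at most $C\omega_N$. Let $I_N$ be the set of $n\in[N,2N)$ with $f(x_n)\ge(c+c')/2$. For large $N$ we have $f(y_n)\ge c'$ on $I_N$. Hence (4.12) and Lipschitz continuity give
$$\frac1N\sum_{n\in I_N}\|Ax_n\|\le C\omega_N.\tag{4.13}$$

By (4.9) and (4.13), some $n\in[N,2N)$ satisfies $K_n+\|Ax_n\|\mathbf 1_{I_N}(n)\le C\omega_N$. Along these indices $f(x_n)=E_n-K_n\to c$. So they eventually lie in $I_N$, and $Ax_n\to0$ along them. Thus $c$ is a critical value.

*Step 3: the rate.* Put $g_n=\max\{f(x_n)-c,0\}\le D_n$. By Lemma 2.2, $g_n\le CD_N^{1-\vartheta}\|Ax_n\|$ for $n\in I_N$, and $g_n=0$ for the other $n\in[N,2N)$. Since $K_n\ge D_n-g_n$, inequality (4.11) gives $D_{n+1}\le(1-\beta_n)D_n+\beta_ng_n$. Iterating from $N$ to $2N$ and using (4.13), we obtain
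$$D_{2N}\le2^{-\beta}(1+CN^{1-\gamma})D_N+CD_N^{1-\vartheta}\big(D_{N/4}+N^{\gamma-2}\big).$$
Fix a large $j_0$, and let $M_j$ be the maximum of $1$ and the numbers $2^{\sigma i}D_{2^i}$ with $j_0\le i\le j$. For $j\ge j_0+2$,
$$M_{j+1}\le(1+\varepsilon_j)M_j,\qquad\varepsilon_j=C\big(2^{j(1-\gamma)}+D_{2^j}^{1-\vartheta}\big)\to0.$$
Thus $M_j=2^{o(j)}$, so $D_{2^j}$ decays geometrically. It follows that $\sum\varepsilon_j<\infty$, and therefore $M_j$ is bounded. Since $D_n$ is eventually nonincreasing, $D_n=O(n^{-\sigma})$. □

**Theorem 4.9** *Let Assumptions 3.1 and 3.2(a) and condition (G) hold. Suppose that either*

(a) *$\alpha\le1$, or*

(b) *the spurious zeros are finite in number, each has order at most $p$, and $\alpha<\alpha_p$.*

*Then $f(x_n)\to\min f$ for almost every start.*

**Proof** Condition (G) implies Assumption 3.2(b) and (c). If $c=\min f$ in Lemma 4.8, then $f(x_n)\to\min f$. We show that the starts with $c>\min f$ form a null set.

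**Case 1:** $\alpha\le1$. Then $\sigma=\beta$. Also $\|V_n\|^2$ lies between two positive multiples of $n^\beta K_n$, with constants independent of the run. By Lemma 4.8, every start in question belongs to a set $S_{c,M}$, where $c$ is a critical value, $M$ is an integer, and $S_{c,M}$ is defined by
$$0\le E_N-c\le MN^{-\beta},\qquad\sum_{n=N}^{2N-1}\|V_n\|^2\le MN\qquad\forall N\ge M.$$
By Lemma 2.2 there are countably many such sets.

For a start in $S_{c,M}$, at least half of the indices $n\in[N,2N)$ satisfy $\|V_n\|^2\le2M$. Since $f(x_n)=E_n-K_n$, at these indices $(x_n,V_n)$ lies in
$$\Omega_N=\{x:|f(x)-c|\le C_MN^{-\beta}\}\times\{V:\|V\|^2\le2M\},$$
where $C_M$ is independent of the run. By (4.2) there is $J>0$ with $J_n\ge J$ almost everywhere for all $n$. Lemma 2.1 now gives
$$\tfrac12\operatorname{vol}(S_{c,M})\le\frac1N\sum_{n=N}^{2N-1}\operatorname{vol}\big(\Phi_n^{-1}(\Omega_N)\big)\le\frac{\operatorname{vol}(\Omega_N)}J.$$
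The right side tends to zero, because $f$ is coercive and $\{f=c\}$ is null.

**Case 2:** $\alpha>1$ and (b) holds. By Theorem 4.7, it suffices to show that a run with $c>\min f$ converges to a spurious zero.

Now $\sigma=2-\gamma$, so (4.9) gives $\sum_{l=n}^{2n}\|v_l\|^2\le C/n$. Put $k=\lceil n^{\gamma/2}\rceil$, so that $k=o(n)$ and $\eta_n\asymp k^{-2}$. Then
$$\sum_{l=n}^{n+3k+1}\|v_l\|\le C\sqrt{k/n}\to0.$$
Hence $x_l-x_n$ and $y_l-x_n$ tend to zero, uniformly for $l\in[n,n+3k]$.

Choose $l_1\in[n,n+k]$ and $l_2\in[n+2k,n+3k]$ with $\|v_{l_i}\|^2\le C/(nk)$. In the identity
$$V_{l_2}-V_{l_1}=\sum_{l=l_1}^{l_2-1}\frac{\eta_l}{\pi_l}Ay_l,$$
the sum of the weights is of order $1/(k\pi_n)$. Therefore $\|Ax_n\|\le o(1)+C\sqrt{k/n}\to0$. Moreover $K_{l_1}\le Ck/n\to0$, so $f(x_n)=E_{l_1}-K_{l_1}+o(1)\to c$.

Every cluster point of the run is thus a spurious zero. The run is bounded, $v_n\to0$, and there are finitely many spurious zeros. Hence the run converges to one of them. □

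**Remark 4.10** The divergence of the series (1.4) is also necessary in Theorem 4.4. Take $Ax=\phi(\|x\|^2)x$, where $\phi\ge0$ is smooth, positive at $0$, zero on $[1,2]$ and eventually constant. This operator is smooth, Lipschitz and quasimonotone, and $\Gamma=\{0\}$. Suppose that (1.4) holds, that $1<\|x_1\|^2<2$, and that $x_0$ is close enough to $x_1$. Then $V_n=V_1$ for all $n$, and the run converges to the spurious zero $x_1-\tau_1V_1$. The next section gives examples with a single spurious zero.

## 5 Examples

Assumption 3.1 remains in force. We first show that the parameters of [16] do not avoid spurious zeros. Condition (3.1) of [16] gives $\theta_nt_{n+1}\le1/\rho_n$ for large $n$. Together with $\liminf\rho_n>0$ and a fixed stepsize, it implies both hypotheses of the next proposition.

**Proposition 5.1** *Let $A$ be the operator of [16, Example 5.1], that is, $Ax=x^2$ for $|x|\le1$ and $Ax=2|x|-1$ otherwise. If $T:=\sup t_n<\infty$ and $\sum\eta_n=\infty$, then the basin of the spurious zero $0$ has nonempty interior.*

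**Proof** Here $L=2$. Put $m_n=\tau_nV_n=x_n-u_n$, and suppose that
$$0\le m_n\le u_n\le\frac1{2T^2}.\tag{5.1}$$
By (4.7), $w_n\in[u_n,2u_n]$ and $y_n\in[u_n/2,2u_n]$. So $k_n:=u_n-u_{n+1}=\eta_nt_{n+1}y_n^2$ satisfies
$$\tfrac14\eta_nu_n^2\le k_n\le Tu_n^2\le\frac{u_n}{2T}.$$
Since $\tau_{n+1}/\tau_n=1-1/t_{n+1}\le1-1/T$,
$$0\le m_{n+1}=\frac{\tau_{n+1}}{\tau_n}(m_n+k_n)\le\Big(1-\frac1T\Big)u_n+k_n\le u_{n+1}.$$
Thus (5.1) is preserved, and the lower bound on $k_n$ forces $u_n\to0$. Hence $x_n\to0$. The starts that satisfy (5.1) at $n=1$ form a set with nonempty interior. □

The next theorem shows that an open set of starts can be attracted as soon as $\alpha$ reaches $\alpha_p$. Its proof uses a discrete form of Fowler's change of variables [6].

**Theorem 5.2** *Let Assumptions 3.1 and 3.2(a) hold, let $p>1$, and let $\mathcal K\subseteq\mathbb R^d\setminus\{0\}$ be an open cone containing a unit vector $e$. Let $G\in C^2(\mathcal K)$ be positively homogeneous of degree $p+1$. Suppose that $G(e)>0$, that $e$ is a strict local minimizer of $G$ on the unit sphere, and that*
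$$Ax=\nabla G(x)+O(\|x\|^{p+1})\quad\text{as }x\to0\text{ in }\mathcal K.$$
*If the parameters are of type $(\alpha,\gamma)$ with $\alpha\ge\alpha_p$, then for a nonempty open set of starts,*
$$\|x_n\|\asymp n^{-m},\qquad m:=\frac{2-\gamma}{p-1}.$$

**Proof** The hypothesis on $\alpha$ says that $\kappa:=\alpha-1-2m\ge0$. Put $\mu=m(\alpha-1-m)>0$ and
$$U(X)=bG(X)-\frac\mu2\|X\|^2,\qquad H(X,P)=\frac12\|P\|^2+U(X).$$
For $X/\|X\|$ near $e$ we have $U(X)\ge bG(e)\|X\|^{p+1}-\frac\mu2\|X\|^2$, with equality only on the ray through $e$. Hence $U$ has a strict local minimizer $X^*\ne0$ on that ray.

Choose $r>0$ such that the closed ball $\mathcal B$ of radius $2r$ about $(X^*,0)$ lies in $\mathcal K\times\mathbb R^d$ and its centre is the only minimizer of $H$ on it. Write $H^*=H(X^*,0)$. There is $\varepsilon>0$ such that $H\ge H^*+2\varepsilon$ at all points of $\mathcal B$ at distance at least $r$ from the centre.

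Define
$$X_n=n^mx_n,\qquad Y_n=n^{m+1}(x_n-x_{n-1}),\qquad P_n=Y_n+mX_n,$$
and let $\nu=\min\{1,m,2-\gamma\}$. The following estimates are uniform for $(X_n,P_n)\in\mathcal B$ and large $n$. We have $n^mw_n=X_n+O(1/n)$ and $Aw_n=O(n^{-mp})$, so $n^my_n=X_n+O(n^{-\nu})$. Since $\gamma+mp=m+2$,
$$\eta_nAy_n=bn^{-m-2}\big(\nabla G(X_n)+O(n^{-\nu})\big).$$
The algorithm therefore gives
$$Y_{n+1}=Y_n+\frac{(m+1-\alpha)Y_n-b\nabla G(X_n)}n+O(n^{-1-\nu}),$$
and consequently
$$X_{n+1}=X_n+\frac{P_n}n+O(n^{-2}),\qquad P_{n+1}=P_n-\frac{\kappa P_n+\nabla U(X_n)}n+O(n^{-1-\nu}).$$
By Taylor's formula,
$$H(X_{n+1},P_{n+1})\le H(X_n,P_n)-\frac\kappa n\|P_n\|^2+C_0n^{-1-\nu},$$
with $C_0$ independent of the run.

Choose $N$ so large that $C_0\sum_{n\ge N}n^{-1-\nu}<\varepsilon$ and that, for $n\ge N$, every step from $\mathcal B$ has length less than $r$. Suppose that $(X_N,P_N)$ is at distance less than $r$ from the centre and that $H(X_N,P_N)<H^*+\varepsilon$. By induction, each later point lies in $\mathcal B$ and has $H<H^*+2\varepsilon$, so it is again at distance less than $r$ from the centre. Hence $\|x_n\|\asymp n^{-m}$. By Lemma 4.1, the conditions at time $N$ define a nonempty open set of starts. □

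In the next two examples the operator can be multiplied by a small positive constant. Assumption 3.1 then holds for any prescribed bounded stepsizes.

**Example 5.3** Let $d=1$, let $p\ge2$ be even, and put
$$Ax=\frac{x^p(1+x)}{(1+x^2)^{p/2}}.$$
This operator is Lipschitz and is the derivative of a coercive analytic quasiconvex function. Here $\Gamma=\{-1\}$, and $0$ is a spurious zero of order at most $p$. By Theorem 5.2, its basin has nonempty interior whenever $\alpha\ge\alpha_p$. Thus the bound in Theorem 4.9(b) is sharp for even $p$. Since $\alpha_p\to1$ as $p\to\infty$, the bound $\alpha\le1$ in Theorem 4.9(a) is sharp too.

Theorems 4.7 and 5.2 also apply to the operator of Proposition 5.1. For parameters of type $(\alpha,0)$, the basin of its spurious zero is null if $\alpha<5$ and has nonempty interior if $\alpha\ge5$.

**Example 5.4** Let $d\ge1$ and let $p\ge2$ be real. For $x=(\xi_1,\dots,\xi_d)$ put
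$$h_0(x)=2\xi_1+\sqrt{\xi_1^2+4(\xi_2^2+\dots+\xi_d^2)},\qquad h(x)=h_0(x)+\psi(\|x\|).$$
Here $\psi$ is smooth, convex and nondecreasing, vanishes on $[0,1]$, and has slope $4$ on $[2,\infty)$. The function $h$ is convex, coercive, and smooth away from $0$.

Let $\mathcal K=\{x:\xi_1>\|x\|/2\}$. Choose a smooth positive function $\chi$ on $\mathbb R^d\setminus\{0\}$ that is constant for $\|x\|\ge2$. On the unit ball we require it to be positively homogeneous of degree $p$ and to equal $h_0^p$ in $\mathcal K$. Define
$$Ax=\chi(x)\nabla h(x)\quad(x\ne0),\qquad A0=0.$$

Since $A$ is homogeneous of degree $p\ge2$ near $0$, it has a locally Lipschitz derivative. Its derivative is bounded, so $A$ is Lipschitz. If $\langle Ay,x-y\rangle>0$, then $h(x)>h(y)$, and hence $\langle Ax,x-y\rangle\ge0$. Thus $A$ is quasimonotone.

The zeros of $A$ are the origin and the minimizers of $h$, and the latter belong to $\Gamma$. Near the origin $\partial h/\partial\xi_1\ge1$, so the origin is spurious and has order at most $p$. Thus $A$ satisfies Assumption 3.2 and all the hypotheses on the operator in [16].

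On the unit sphere, $h_0=2\xi_1+\sqrt{4-3\xi_1^2}$, whose derivative at $\xi_1=1$ is $-1$. So $e=(1,0,\dots,0)$ is a strict local minimizer of $G=h_0^{p+1}/(p+1)$ on the sphere. By Theorem 5.2, the basin of the origin has nonempty interior for every $\alpha\ge\alpha_p$. The threshold in Theorem 4.7 is therefore sharp in every dimension.

At $\alpha=\alpha_p$, these runs satisfy $\|x_n\|\asymp n^{-(\alpha-1)/2}\asymp\tau_n^{1/2}$. Hence the exponent $1/2$ in Theorem 4.6 cannot be lowered.

**Example 5.5** Assumption 3.2(c) cannot be omitted. Let $d=1$, $\rho_n=1$ and $\lambda_n=\lambda$, and let $\theta_n$ be as in (3.1) with any $\alpha>0$. Put $m=\alpha+2$ and, for $n\ge2$,
$$\bar x_n=-n^{-m},\qquad\bar w_n=\bar x_n+\theta_n(\bar x_n-\bar x_{n-1}),\qquad r_n=\tfrac43(\bar w_n-\bar x_{n+1}),$$
with $\bar x_1=-1$. Taylor expansion gives $r_n\sim4mn^{-m-2}$ and $\bar w_{n+1}-\bar w_n\asymp n^{-m-1}$.

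For $n\ge N$, with $N$ large, define
$$Ax=\frac1\lambda\Big(r_n+\frac{x-\bar w_n}4\Big)\quad\text{for }|x-\bar w_n|\le2r_n.$$
Interpolate linearly between these intervals, where the slopes are $O(1/n)$. To the left of the first interval, continue $A$ along the line through $(-1,0)$. For $x\ge0$, put $Ax=x/(4\lambda)$.

Then $A$ is $1/(4\lambda)$-Lipschitz. It is quasimonotone, since it changes sign only at $-1$, from negative to positive. The origin is a spurious zero of order at most $2$, because $Ax$ is comparable to $|x|^{1+2/m}$ just to its left.

If $|w_n-\bar w_n|\le r_n$, then $|y_n-\bar w_n|\le2r_n$, and direct substitution gives
$$x_{n+1}-\bar x_{n+1}=\tfrac{13}{16}(w_n-\bar w_n).$$
As long as this condition holds, $e_n=x_n-\bar x_n$ satisfies $e_{n+1}=\frac{13}{16}\big(e_n+\theta_n(e_n-e_{n-1})\big)$. The matrices of this linear recurrence converge to a matrix of spectral radius $\sqrt{13/16}<1$. Its solutions therefore decay geometrically, whereas $r_n$ decays polynomially.

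If $e_{N-1}$ and $e_N$ are small enough, the condition $|w_n-\bar w_n|\le r_n$ holds for all $n\ge N$ by induction, and $x_n\to0$. By Lemma 4.1, the basin of the origin has nonempty interior.

## 6 Conclusion

Under Assumptions 3.1 and 3.2, the relaxed inertial subgradient extragradient method on $\mathbb R^d$ avoids spurious limits for every operator and almost every start exactly when the summability condition (1.4) fails. For parameters of type $(\alpha,\gamma)$ and zeros of order at most $p$, with $p\ge2$, the exact condition is $\alpha<1+(4-2\gamma)/(p-1)$. Under condition (G), these avoidance results lead to convergence of the function values to the global minimum.

For operators that are not gradients we have proved avoidance only, not convergence. We have also not treated active constraints or adaptive stepsizes, for which the iteration map need not be invertible.
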